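# The exact price of normalizing in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized online learning rescales features using the smallest axis-aligned $L_p$ ball that contains the data. This ball can be tracked exactly when $p=\infty$, and we determine how well it can be tracked for finite $p$. If its semi-axes lie in $[1,\kappa]$, a rule that stores one number per feature overshoots them by a factor of at most $(1+\frac pe\ln\kappa)^{1/p}$ in geometric mean. In high dimension no smaller factor is possible, either for algorithms whose balls only grow or for arbitrary one-pass algorithms with subexponential memory. The method also gives, to leading order, the optimal one-pass volume ratio for the Löwner ellipsoid.

## 1 Introduction

Choosing units for $d$ features amounts to choosing a positive diagonal matrix $S$. Ross, Mineiro and Langford (2013) require $\|S^{1/2}x_t\|_p\le1$ for every example and take the ball of least volume with this property. The smaller the ball, the larger the dual set of predictors with which their learner competes.

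The matrix has to be found from the data. Their transductive theorem holds for every $p$, but assumes that a first pass has computed $S$. Their streaming theorem estimates $S$ on the fly, but only for $p=\infty$. Finite $p$ is attractive, since their regret bound is of order $\sqrt{dT}$ for $p=2$ and can be of order $d\sqrt T$ for $p=\infty$. We ask how well either way of finding $S$ can be made to work when $p$ is finite.

### 1.1 Tracking an Enclosing Ball

For $p=\infty$ the best ball is the box of running maxima. It takes $d$ numbers to store, and it only grows, which is a property the streaming regret proof uses.

For finite $p$ the features interact. Take $p=2$ and $x_1=(1,1)$, so that the best matrix is $\mathrm{diag}(1/2,1/2)$. After $x_2=(2,0)$ it is $\mathrm{diag}(1/4,3/4)$, and the second axis has become shorter. An algorithm that never shrinks its ball therefore loses volume. An algorithm that does shrink it must know that no earlier example falls outside.

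Later scale invariant learners (Orabona et al., 2015; Kotłowski, 2017; Kempka et al., 2019) improve the regret bounds using statistics of individual features. They do not track the smallest ball for finite $p$. Our lower bounds concern that task, and do not limit the regret of learners that avoid it.

The closest work is in streaming geometry. For symmetric data of aspect ratio $\kappa$, Makarychev et al. (2022) compute in one pass an ellipsoid that approximates the convex hull within $O(\sqrt{d\log\kappa})$. Woodruff and Yasuda (2022) obtain a similar bound from online leverage scores. Arguments of that kind also give a volume ratio of order $\sqrt{\log\kappa}$ per axis.

Both papers prove $\Omega(\sqrt d)$ lower bounds for approximating the smallest ellipsoid in the sense of containment. A single bad direction can cause such a gap, so these bounds do not determine the volume ratio. For rounding asymmetric polytopes, Makarychev et al. (2023) show that monotone algorithms must depend on $\kappa$. A recent preprint (arXiv:2612.12054) gives a sharp one-pass bound for Euclidean balls. We know of no earlier volume lower bound for general one-pass algorithms that grows with $\kappa$.

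Several of our tools are borrowed. The update is a primal-dual rule of the kind used in online covering and allocation (Buchbinder and Naor, 2009; Devanur and Jain, 2012). Eghbali et al. (2018) extended such rules to matrices through operator monotone functions. Our hard instance has the triangular shape of Karp et al. (1990). Hiding each stage among decoys, in order to turn an online bound into a memory bound, follows Kapralov (2013).

### 1.2 Contributions

We show that the optimal ratio equals a quantity from universal coding, the Shtarkov integral of a family of exponential distributions. This holds for any set of allowed units, and also for guarantees that weight some units more than others. For semi-axes in $[1,\kappa]$, the resulting factor per axis is

$$\Bigl(1+\frac pe\ln\kappa\Bigr)^{1/p}.$$

It tends to 1 as $p\to\infty$, and is about $3.08$ for $p=2$ and $\kappa=10^5$.

A simple update attains this factor. We prove that exponential memory is needed to beat it in one pass. We also prove that an algorithm whose balls only grow cannot beat it with any amount of memory, even if the examples arrive in random order.

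For general ellipsoids we show that the optimal factor per axis is $\sqrt{(2/e+o(1))\ln\kappa}$. A related argument shows that one-pass ellipsoidal rounding with polynomial memory must depend on the aspect ratio, without any monotonicity assumption.

## 2 Notation

Fix $1\le p<\infty$. The index $i$ ranges over features and $t$ over examples. We write

$$a_{ti}=|x_{ti}|^p,\qquad s_i=S_{ii}^{p/2},$$

and also call $a_t$ an example. The condition $\|S^{1/2}x_t\|_p\le1$ becomes $a_t\cdot s\le1$. A positive vector $s$ is *feasible* if this holds for all $t$.

Let $\mathrm{gm}(s)=(\prod_is_i)^{1/d}$. The volume of the ball is proportional to $\mathrm{gm}(s)^{-d/p}$, so the best scaling $s^*$ maximizes $\mathrm{gm}$ over feasible vectors. Losing a factor $\rho$ in $\mathrm{gm}$ means losing $\rho^{1/p}$ per axis.

A positive continuous probability density $f$ on $[0,\infty)$ has tail $F(\mu)=\int_\mu^\infty f$ and hazard rate $h=f/F$. The indicator vector of a set $R$ of features is $\mathbf 1_R$.

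## 3 The algorithm

The hazard normalizer HN keeps an age $\mu_i$ for each feature. It uses the hazard rate at that age as the feature's scaling.

> **Algorithm 1** HN(hazard rate $h$)
>
> 1. Set $\mu=0$.
> 2. For each example $a$:
>    - (a) Find the least $\gamma\ge0$ with $\sum_ia_i\,h(\mu_i+\gamma a_i)\le1$.
>    - (b) $\mu\leftarrow\mu+\gamma a$.
>    - (c) Output $\hat s_i=h(\mu_i)$ for all $i$.

We only use nonincreasing $h$. Step 2(a) is then a monotone search in one variable, and it involves only the nonzero features.

When the semi-axes are known to lie in $[1,\kappa]$, put $K=\kappa^p$ and use

$$
h(\mu)=\begin{cases}
1/(1+e^{\mu-1}\ln K), & 0\le\mu\le1,\\
1/\bigl(\mu(1+\ln(K/\mu))\bigr), & 1\le\mu\le K,\\
1/K, & \mu\ge K.
\end{cases}\tag{1}
$$

For $p=2$ there is a version for ellipsoids of any orientation. It applies $h$ to the eigenvalues of a matrix.

> **Algorithm 2** MHN(hazard rate $h$)
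>
> 1. Set $X=0\in\mathbb R^{d\times d}$.
> 2. For each example $x$:
>    - (a) Find the least $\gamma\ge0$ with $x^\top h(X+\gamma xx^\top)\,x\le1$.
>    - (b) $X\leftarrow X+\gamma xx^\top$.
>    - (c) Output $\hat S=h(X)$.

Here $h$ must reverse the semidefinite order. We use the hazard rate of

$$f(\mu)=\frac{1}{\ln(1+\beta/\alpha)}\cdot\frac{\beta}{(\mu+\alpha)(\mu+\alpha+\beta)},\qquad \alpha,\beta>0.\tag{2}$$

## 4 The Normalization Setting

We use the scaling adversary of Ross et al. with a diagonal matrix, and add a description of the units it may choose. A known function $\pi:(0,1]\to[0,1]$, not identically zero, assigns a weight to each scaling.

1. The adversary secretly picks $s\in(0,1]^d$ with $\pi(s_i)>0$ for all $i$.
2. It presents a stream $a_1,\dots,a_T$ for which $s$ is feasible.
3. The normalizer outputs a vector $\hat s$.

The benchmark is

$$\mathrm{OPT}=\sup\Bigl\{\prod_i\bigl(s_i\pi(s_i)\bigr)^{1/d}:\ s\in(0,1]^d\text{ feasible}\Bigr\}.$$

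A normalizer has *ratio* $\rho$ if, on every such stream, with probability at least $2/3$ its output is feasible and $\mathrm{gm}(\hat s)\ge\mathrm{OPT}/\rho$.

The main case is *range $K$*, where $\pi$ is the indicator of $[1/K,1]$. In that case $\mathrm{OPT}=\mathrm{gm}(s^*)$ whenever the semi-axes of the best ball lie in $[1,K^{1/p}]$. Other weights describe guarantees that weaken gradually when no range is known.

### 4.1 Two Kinds of Normalizer

A *one-pass normalizer with $M$ bits* keeps only $M\ge1$ bits between examples. Its update may be any function of those bits, the current example, the time and a free random string. Its output is a function of the final bits and the random string. This models the first pass of the transductive algorithm.

A *nested normalizer* outputs a vector $\hat s^{(t)}$ after every example. This vector must be feasible for the examples seen so far, and must satisfy $\hat s^{(t)}\le\hat s^{(t-1)}$ in every coordinate. Its memory is unlimited. This models the growing boxes of the streaming algorithm.

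Both kinds may be randomized and may know $T$. Our algorithms are deterministic.

## 5 Analysis

We first compare HN with the best scaling in hindsight. We then prove matching lower bounds in the transductive and streaming cases, and finally treat very wide ranges and general ellipsoids. The proofs are collected in the appendix.

### 5.1 Comparison with the Best Scaling in Hindsight

The upper bounds rest on one inequality.

**Lemma 1.** *Let $f$ be a positive, continuous, log-convex density, and suppose that every search in HN terminates. Then HN is nested, and for every feasible $s$ its final state satisfies*

$$\prod_i\frac{s_i}{\hat s_i}\le\prod_i\frac{s_ie^{-s_i\mu_i}}{f(\mu_i)}.$$

Each factor on the right is the likelihood ratio between an exponential distribution and $f$. So $f$ should be proportional to the upper envelope of the allowed exponential densities. Define

$$\phi(\mu)=\sup_{0<s\le1}\pi(s)\,se^{-s\mu},\qquad Z(\pi)=\int_0^\infty\phi(\mu)\,d\mu.$$

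This is the integral of Shtarkov (1987), with $\pi$ playing the role of a luckiness function (Grünwald, 2007).

**Theorem 1.** *For every $\pi$ and every $\rho>Z(\pi)$, there is an $h$ for which HN is a nested normalizer with ratio $\rho$ in every dimension. For range $K$,*

$$Z=1+\frac{\ln K}{e},$$

*and HN with (1) has ratio $Z$. For any $\varepsilon>0$, a rounded version of it is a one-pass normalizer with ratio $e^\varepsilon Z$ and $O(d\log(2+KT/\varepsilon))$ bits.*

No range is needed if each feature is measured in units of its first nonzero value. As in Ross et al., let $\Delta_i$ be the largest magnitude of feature $i$ divided by its first nonzero magnitude. Features that are always zero are ignored.

**Corollary 1.** *There is a scale invariant nested normalizer with no parameters such that, on every stream,*

$$\frac{\mathrm{gm}(s^*)}{\mathrm{gm}(\hat s)}\le4\prod_i\bigl(L_i\ln^2L_i\bigr)^{1/d},\qquad L_i=e+\ln(d\Delta_i^p).$$

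Because the balls are nested, learning can proceed while they are being estimated. Let $\hat S_t$ be the matrix corresponding to $\hat s^{(t)}$, and let $1/p+1/q=1$.

**Corollary 2.** *Let $p\ge2$ and $C>0$, let the adversary have range $K$, and let the loss be convex and 1-Lipschitz in the prediction. There is a learner, running HN with (1), whose regret is at most $C\sqrt{(p-1)T}$ against the set $\{w:\|\hat S_T^{-1/2}w\|_q\le C\}$. The volume of this set is at least $Z^{-d/p}$ times that of the corresponding set for the adversary's $S$.*

### 5.2 Lower Bounds

The hard streams divide the features into classes and retire one class at a time. Until a class is retired, the normalizer cannot tell it apart from the other surviving features. It is therefore held to their average scaling.

A *profile* consists of values $v_1\ge\dots\ge v_k$ with $\pi(v_j)>0$, and positive integers $d_1,\dots,d_k$ with sum $d$. Put

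$$\bar v_j=\frac{\sum_{l\ge j}d_lv_l}{\sum_{l\ge j}d_l},\qquad A=\prod_j\bigl(v_j\pi(v_j)\bigr)^{d_j/d},\qquad B=\prod_j\bar v_j^{\,d_j/d}.$$

The *gap* of the profile is $\Gamma=A/B$. Retiring features according to the density that drives HN gives a gap close to $Z$.

**Lemma 2.** *Let $0<\rho<Z(\pi)$, where $Z(\pi)=\infty$ is allowed. There are fixed values $v_1\ge\dots\ge v_k$, and a profile with these values for every large $d$, such that as $d\to\infty$ each $d_j/d$ has a positive limit and $\Gamma$ has a limit greater than $\rho$.*

#### 5.2.1 Transductive Case

A one-pass normalizer may revise its ball once it has learned the classes. To prevent this, each stage contains more examples than it can remember, and one of them may be concentrated on the class that is about to retire.

**Lemma 3.** *Fix a profile and $0<\varepsilon\le1$, and let $m=\min_jd_j$. Suppose that*

$$500k^3M\le\exp\bigl(\varepsilon^2m^2/(3d)\bigr).$$

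*Then every one-pass normalizer with $M$ bits has ratio at least $\Gamma/(1+\varepsilon)$, even on streams of at most $51k^3M$ examples.*

**Theorem 2.** *For every $\pi$ and every $\rho<Z(\pi)$ there is a $c>0$ such that the following holds for all large $d$. If $M\le e^{cd}$, no one-pass normalizer with $M$ bits has ratio $\rho$, even on streams of at most $M/c$ examples.*

*For range $K$, this remains true if the algorithm is promised that $s^*\in[1/K,1]^d$ and need only output a number between $\mathrm{gm}(s^*)/\rho$ and $\mathrm{gm}(s^*)$.*

Thus a first pass that improves on HN by any constant factor needs memory linear in the number of examples, even for exponentially long streams. In particular this applies to computing $S$ exactly.

#### 5.2.2 Streaming Case

Against a nested normalizer, one example per class is enough. Repeating the examples with suitable frequencies makes the argument survive a random permutation.

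**Lemma 4.** *For any profile, every nested normalizer has ratio at least $2^{-1/d}\Gamma$. This holds even if the stream is presented in uniformly random order.*

**Theorem 3.** *For every $\pi$, every $\rho<Z(\pi)$ and all large $d$, no nested normalizer has ratio $\rho$, even on randomly permuted streams.*

Theorems 1 to 3 identify $Z(\pi)$ as the optimal dimension-free ratio in both models. They also show which guarantees are possible when no range is known. Write $L=e+\ln(1/s)$. Corollary 1 uses $\pi(s)=1/(L\ln^2L)$. The slightly larger weight $1/(L\ln L)$ has $Z=\infty$, because $\phi(\mu)\ge\pi(1/\mu)/(e\mu)$ for $\mu\ge1$. It therefore admits no dimension-free ratio.

### 5.3 Very Wide Ranges

The preceding theorems fix $K$ and let $d$ grow. The two models separate when $\ln K$ is much larger than $\sqrt d$.

**Theorem 4.** *Let $d\ge2$ and consider range $K\ge2$. The following hold with universal constants.*

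1. *The best ratio of a nested normalizer is $\Theta(\min\{\ln K,d\})$.*
2. *Every one-pass normalizer with $M$ bits has ratio $\Omega\bigl(\min\{\ln K,\sqrt{d/\ln(dM)}\}\bigr)$, even on streams of at most $51d^3M$ examples.*
3. *Ratio $\sqrt{2d}$ is attainable in one pass by storing at most $11d\ln K$ examples.*

The hard streams here have $\Delta_i^p\le4K$. A logarithmic dependence on $\Delta_i$, as in Corollary 1, is therefore unavoidable in high dimension.

### 5.4 $p=2$ with a Full Matrix

Suppose that the convex hull $P$ of the points $\pm x_t$ contains the unit ball and lies in the ball of radius $\kappa$. Its Löwner ellipsoid is given by the positive definite $S^*$ of largest determinant with $x_t^\top S^*x_t\le1$ for all $t$.

An algorithm has ratio $\rho$ if, with probability at least $2/3$, it outputs an enclosing $\hat S$ with $\det\hat S\ge\rho^{-d}\det S^*$. The volume ratio is then at most $\rho^{d/2}$. Nestedness now refers to the semidefinite order.

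**Theorem 5.** *Let $\kappa\ge3$. MHN with the density (2), $\alpha=1/\ln\kappa$ and $\beta=\kappa^2\ln\kappa$ is nested and has ratio*

$$e^{3/\ln\kappa-1}\ln(1+\kappa^2\ln^2\kappa)=\frac2e\ln\kappa+O(\ln\ln\kappa).$$

*Conversely, let $\rho<1+\frac2e\ln(\kappa/2)$. For some $c>0$ and all large $d$, ratio $\rho$ is attained neither by a nested algorithm nor by a one-pass algorithm with at most $e^{cd}$ bits.*

A *$D$-rounding* of $P$ is a centered ellipsoid $E$ with $E/D\subseteq P\subseteq E$. The aspect ratio of $P$ is its circumradius divided by its inradius.

**Corollary 3.** *Let $2\le d\le\kappa\le\exp\sqrt{d/\ln(dM)}$. Suppose that a one-pass algorithm with $M$ bits finds a $D$-rounding with probability at least $2/3$ whenever the aspect ratio is at most $\kappa$. Then*

$$D=\Omega\left(\sqrt{\frac{d\ln\kappa}{\ln(dM)}}\right).$$

For these values of $\kappa$, the $O(\sqrt{d\log\kappa})$ bound of Makarychev et al. (2022) is thus within $O(\sqrt{\log d})$ of the best possible with memory polynomial in $d$.

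## 6 Summary

The exact one-pass normalization available for $p=\infty$ does not extend to finite $p$. With semi-axes in $[1,\kappa]$, the optimal dimension-free loss is $(1+\frac pe\ln\kappa)^{1/p}$ per axis. One number per feature attains it, and subexponential memory cannot improve on it.

Two questions remain open. For full ellipsoids our bounds on the ratio differ by an additive $O(\ln\ln\kappa)$. For randomly permuted data, our lower bound covers nested normalizers but not all one-pass normalizers.

## 7 Appendix (Proofs)

### 7.1 Proof of Lemma 1

We have

$$\frac1{h(\mu)}=\int_0^\infty\frac{f(\mu+u)}{f(\mu)}\,du.$$

By log-convexity the integrand is nondecreasing in $\mu$, so $h$ is nonincreasing. Ages only increase, so the outputs only decrease. Each example is satisfied at the end of its own round, and hence at all later times. Thus HN is nested.

Let $\Phi(\mu)=-\sum_i\ln F(\mu_i)$, so that $\Phi(0)=0$. In a round with step $\gamma$, for $0\le u<\gamma$,

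$$\frac d{du}\Phi(\mu+ua)=\sum_ia_ih(\mu_i+ua_i)>1\ge a\cdot s=\frac d{du}\,s\cdot(\mu+ua).$$

Hence $\Phi(\mu)\ge s\cdot\mu$ at all times. It follows that

$$\prod_i\hat s_i=e^{\Phi(\mu)}\prod_if(\mu_i)\ge\prod_ie^{s_i\mu_i}f(\mu_i).\qquad\blacksquare$$

### 7.2 Proof of Theorem 1

The function $\phi$ is a supremum of 1-Lipschitz, log-linear functions. It is therefore positive, continuous and log-convex.

Given $\rho>Z$, take

$$f(\mu)=\frac{\phi(\mu)}\rho+\Bigl(1-\frac Z\rho\Bigr)\frac1{(1+\mu)^2}.$$

This is a density, and it is log-convex because sums of log-convex functions are log-convex. Its hazard rate is nonincreasing and tends to zero, since otherwise its tail would decay exponentially. So every search terminates.

Since $se^{-s\mu}/f(\mu)\le\rho/\pi(s)$ whenever $\pi(s)>0$, Lemma 1 gives $\mathrm{gm}(\hat s)\ge\mathrm{OPT}/\rho$.

For range $K$, the supremum defining $\phi$ is attained at the point of $[1/K,1]$ nearest to $1/\mu$. This gives:

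| | $\mu\le1$ | $1\le\mu\le K$ | $\mu\ge K$ |
|---|---|---|---|
| $\phi(\mu)$ | $e^{-\mu}$ | $1/(e\mu)$ | $e^{-\mu/K}/K$ |
| $\int_\mu^\infty\phi$ | $e^{-\mu}+(\ln K)/e$ | $(1+\ln(K/\mu))/e$ | $e^{-\mu/K}$ |

So $Z=1+(\ln K)/e$, and (1) is the hazard rate of $\phi/Z$. Every example has $\sum_ia_i\le K$, and $h=1/K$ beyond $K$, so the searches terminate. Lemma 1 now gives ratio $Z$.

For the bit bound, round every age up to a multiple of $\varepsilon/T$ after each example. This preserves feasibility and does not decrease $\Phi$. Over the whole stream it adds at most $d\varepsilon$ to $s\cdot\mu$, so the ratio grows by a factor of at most $e^\varepsilon$. Ages above $K$ behave identically and need not be distinguished. $\blacksquare$

### 7.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Divide each coordinate of $a_t$ by its first nonzero value, and divide the corresponding output of HN by the same number. This can be done online, because a feature has no effect until it is nonzero. Until then its scaling may be taken to be infinite. The resulting rule is scale invariant, and the change of units does not affect $\mathrm{gm}(s^*)/\mathrm{gm}(\hat s)$.

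In the new units $s_i^*\le1$ and $\max_ta_{ti}=\Delta_i^p$. First-order optimality of $s^*$ gives $\sum_is_i/s_i^*\le d$ for every $s\ge0$ that satisfies the constraints. Taking $s=e_i/\Delta_i^p$ yields $s_i^*\ge1/(d\Delta_i^p)$.

Let $\pi(s)=1/(L\ln^2L)$ with $L=e+\ln(1/s)$. This is increasing in $s$. For $\mu\ge1$, splitting the supremum at $s=\mu^{-1/2}$ gives

$$\phi(\mu)\le\frac{\pi(\mu^{-1/2})}{e\mu}+e^{-\sqrt\mu}.$$

The two terms integrate over $[1,\infty)$ to $2/e$ and $4/e$. Since $\phi\le1$, we get $Z\le1+6/e<4$. Apply Theorem 1 with $\rho=4$, and use $\pi(s_i^*)\ge1/(L_i\ln^2L_i)$. $\blacksquare$

*Corollary 2.* We use the following consequence of Lemma 1 of Orabona et al. (2015). Let $0\le\psi_1\le\psi_2\le\cdots$, where $\psi_t$ is $\sigma$-strongly convex with respect to a norm $\|\cdot\|_t$. Let $w_t$ minimize $\psi_t(w)+\sum_{r<t}g_r^\top w$, where $g_r$ is a subgradient of the loss at $w_r$. Then the regret against $w$ is at most

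$$\psi_T(w)+\frac1{2\sigma}\sum_t\|g_t\|_{t,*}^2.$$

Update HN with $x_t$ before predicting. Take $\|w\|_t=\|\hat S_t^{-1/2}w\|_q$ and $\psi_t(w)=\|w\|_t^2/(2\eta)$. These functions are nondecreasing in $t$ because HN is nested. Since $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ for $1<q\le2$, we may take $\sigma=1/(\eta(p-1))$.

Also $\|g_t\|_{t,*}\le\|\hat S_t^{1/2}x_t\|_p\le1$. The regret is therefore at most $C^2/(2\eta)+\eta(p-1)T/2$. Setting $\eta=C/\sqrt{(p-1)T}$ gives the bound.

The volume of the comparator set is proportional to $\mathrm{gm}(\hat s)^{d/p}$, so the last claim follows from Theorem 1. $\blacksquare$

### 7.4 Proof of Lemma 2

The functions $\mu\mapsto\pi(s)se^{-s\mu}$ are 1-Lipschitz. A countable subfamily with supremum $\phi$ at every rational point therefore has supremum $\phi$ everywhere. By monotone convergence there is a finite set $U$, on which $\pi>0$, whose envelope $\phi_U$ has integral $Z_U>\rho$.

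Let $f=\phi_U/Z_U$. Then $\ln f$ is convex and piecewise linear. Write its right derivative as $-v(\mu)$. The function $v$ is a nonincreasing step function with values in $U$, and

$$Z_Uf(\mu)=\pi(v(\mu))\,v(\mu)\,e^{-v(\mu)\mu}.\tag{3}$$

Let $\tau$ have density $f$. Since $vf=-f'$ away from the breakpoints,

$$\mathbb E[v(\tau)\mid\tau\ge\mu]=\frac{f(\mu)}{F(\mu)}=h(\mu),\qquad \mathbb E[\tau v(\tau)]=\int_0^\infty f=1.\tag{4}$$

Also $F(\tau)$ is uniform on $[0,1]$, so $\mathbb E\ln F(\tau)=-1$. Together with (3), this gives

$$\mathbb E\ln\frac{v(\tau)\pi(v(\tau))}{h(\tau)}=\ln Z_U+\mathbb E[\tau v(\tau)]+\mathbb E\ln F(\tau)=\ln Z_U.\tag{5}$$

Choose $\delta>0$ with $\ln Z_U-\delta>\ln\rho$. The function $\ln h$ is continuous, and it is constant after the last breakpoint. So we can cut $[0,\infty)$ into finitely many intervals $[\mu_j,\mu_{j+1})$, with $\mu_1=0$ and $\mu_{k+1}=\infty$, on each of which $v$ is constant and $\ln h$ varies by at most $\delta$.

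Let $v_j$ be the value of $v$ on interval $j$, and let $\omega_j>0$ be the probability of that interval. By (4) and (5),

$$h(\mu_j)=\frac{\sum_{l\ge j}\omega_lv_l}{\sum_{l\ge j}\omega_l},\qquad \sum_j\omega_j\ln\frac{v_j\pi(v_j)}{h(\mu_j)}\ge\ln Z_U-\delta.$$

Choose integers $d_j$ with sum $d$ and $d_j/d\to\omega_j$. Then $\bar v_j\to h(\mu_j)$, and $\ln\Gamma$ converges to the last sum. $\blacksquare$

### 7.5 Proofs of Lemma 3 and Theorem 2

*Lemma 3.* Put

$$N=50k^2M,\qquad \theta_j=\min\{v_j,(1+\varepsilon)\bar v_j\}.$$

Both $v_j$ and $\bar v_j$ are nonincreasing in $j$ and at least $v_k$. The same is therefore true of $\theta_j$.

**Two distributions.** Let $I_1=\{1,\dots,d\}$. Stage $j=1,\dots,k$ proceeds as follows.

1. Draw independent uniform subsets $R_1,\dots,R_N$ of $I_j$, each of size $d_j$. Present the examples $\mathbf 1_{R_n}/(d_j\theta_j)$.
2. Choose a class $J_j$. In the *planted* distribution it is $R_n$ for a uniform index $n$. In the *null* distribution it is a fresh uniform subset of $I_j$ of size $d_j$.
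3. Set $I_{j+1}=I_j\setminus J_j$.

After the last stage, present the $k$ closing examples $\mathbf 1_{J_j}/(d_jv_j)$. The stream has $k(N+1)\le51k^3M$ examples. The constant vector with entries $v_k$ is always feasible, so the adversary can produce each of these streams.

**Planted streams.** A feasible vector has average at most $\theta_j$ on $J_j$. By the AM–GM inequality, its geometric mean is at most

$$\prod_j\theta_j^{d_j/d}\le(1+\varepsilon)B.\tag{6}$$

**Null streams.** Let $s$ equal $v_j$ on $J_j$ for each $j$. It satisfies the closing examples.

Given the classes, each set $R$ of stage $j$ is a uniform subset of $I_j$. So $Y=\sum_{i\in R}s_i/v_j$ is a sum of values in $[0,1]$ sampled without replacement. Its mean is

$$\mathbb EY=d_j\bar v_j/v_j\ge d_j^2/d\ge m^2/d.$$

The moment generating function of such a sum is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4). The Chernoff bound therefore gives

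$$\Pr[Y>(1+\varepsilon)\mathbb EY]\le\exp\bigl(-\varepsilon^2m^2/(3d)\bigr).$$

Outside this event, the average of $s$ on $R$ is at most $(1+\varepsilon)\bar v_j$. It is always at most $v_j$, so it is at most $\theta_j$.

There are $kN=50k^3M$ such sets. By the hypothesis and a union bound, $s$ is feasible with probability at least $0.9$. In that case $\mathrm{OPT}\ge A$.

**The outputs are close.** Let $H_j$ be the distribution in which the first $j$ stages are planted and the rest are null. To compare $H_{j-1}$ with $H_j$, condition on the random string and on everything before stage $j$.

The memory $W$ after stage $j$ is then a function of $R_1,\dots,R_N$. The rest of the run depends on this stage only through $(W,J_j)$, and it does so in the same way under both distributions.

Since the $R_n$ are independent, their mutual informations with $W$, in nats, satisfy

$$\sum_nI(W;R_n)\le M\ln2\le M.$$

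By Pinsker's inequality and Jensen's inequality, the two laws of $(W,J_j)$ are within total variation distance

$$\frac1N\sum_n\sqrt{I(W;R_n)/2}\le\sqrt{\frac M{2N}}=\frac1{10k}.$$

Summing over $j$, the planted and null output distributions are within distance $0.1$.

**Conclusion.** Suppose that the ratio is $\rho<\Gamma/(1+\varepsilon)$, so that $A/\rho>(1+\varepsilon)B$. Consider the event $\mathrm{gm}(\hat s)\ge A/\rho$.

On a planted stream this event forces an infeasible output by (6), so its probability is at most $1/3$. Under the null distribution its probability is at least $0.9\cdot2/3=0.6$. The difference exceeds $0.1$, a contradiction. $\blacksquare$

*Theorem 2.* Take the profiles of Lemma 2. Fix $0<\varepsilon\le1$ with $(1+\varepsilon)\rho<\lim\Gamma$. The number $k$ is fixed and $m=\Omega(d)$. So for a small enough $c>0$ and all large $d$, Lemma 3 applies to every $M\le e^{cd}$, and $51k^3\le1/c$.

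For the second claim we identify $s^*$ in both cases. On a planted stream, the vector equal to $\theta_j$ on $J_j$ is feasible, because $\theta_j$ is nonincreasing and at most $v_j$. It attains the left side of (6), so it is $s^*$. On a null stream for which $s$ is feasible, the closing examples and AM–GM show that $s^*=s$.

In both cases $s^*\in[1/K,1]^d$. The concluding argument of Lemma 3 then applies with the algorithm's estimate in place of $\mathrm{gm}(\hat s)$. $\blacksquare$

### 7.6 Proofs of Lemma 4 and Theorem 3

Choose a uniformly random partition $J_1,\dots,J_k$ with $|J_j|=d_j$, and let $I_j=J_j\cup\dots\cup J_k$. The example of level $j$ is

$$a^{(j)}=\frac{\mathbf 1_{I_j}}{|I_j|\,\bar v_j}.$$

The vector equal to $v_j$ on each $J_j$ satisfies all of these with equality, so $\mathrm{OPT}\ge A$.

Let $Q=10k$. The stream contains $Q^{k-j}$ copies of $a^{(j)}$, in uniformly random order. Among the examples of level at least $j$, a fraction less than $1/Q$ has level greater than $j$. So with probability at least $1-k/Q=0.9$, the first occurrences $t_j$ of the levels satisfy $t_1<\dots<t_k$.

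Condition on such a sequence of levels and on the normalizer's random string. Both are independent of the partition.

The vector $\hat s^{(t_j)}$ is now determined by $I_1,\dots,I_j$, and its average on $I_j$ is at most $\bar v_j$. Given these sets, $J_j$ is a uniform subset of $I_j$ of size $d_j$.

Maclaurin's inequality says that, for nonnegative numbers, the mean product over subsets of size $r$ is at most the $r$th power of the average. With $Y_j=\prod_{i\in J_j}\hat s_i^{(t_j)}$, it gives

$$\mathbb E[Y_j\mid I_1,\dots,I_j]\le\bar v_j^{\,d_j}.$$

The variables $Y_1,\dots,Y_{j-1}$ are determined by $I_1,\dots,I_j$. Using nestedness and then conditioning successively,

$$\mathbb E\prod_i\hat s_i\le\mathbb E\prod_jY_j\le B^d.$$

By Markov's inequality, $\mathrm{gm}(\hat s)\ge2^{1/d}B$ has conditional probability at most $1/2$. Its unconditional probability is at most $0.6<2/3$. A normalizer with ratio $\rho$ must therefore have $A/\rho<2^{1/d}B$, which proves Lemma 4.

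Theorem 3 follows by applying Lemma 4 to the profiles of Lemma 2. $\blacksquare$

### 7.7 Proof of Theorem 4

**A profile.** For $1\le k\le\min\{d,1+\log_2K\}$, let $v_j=2^{1-j}$. Let each $d_j$ be $\lceil d/k\rceil$ or $\lfloor d/k\rfloor$, in nonincreasing order. The sizes differ by a factor of at most 2, so

$$\bar v_j\le\frac{4v_j}{k-j+1}.$$

Both $d_j$ and $\ln(k-j+1)$ are nonincreasing in $j$. Chebyshev's sum inequality gives $\Gamma\ge(k!)^{1/k}/4\ge k/(4e)$.

In the streams built from this profile, any two nonzero entries differ by a factor of at most $2^{k+1}\le4K$. This justifies the remark about $\Delta_i$.

**Part 1.** The lower bound is Lemma 4 with the largest allowed $k$. For the upper bound, use the better of Theorem 1 and the rule

$$\hat s_i^{(t)}=\frac1{d\max\{1,a_{1i},\dots,a_{ti}\}},$$

which is nested and has ratio $d$.

**Part 2.** Take

$$k=\left\lfloor\min\left\{1+\log_2K,\ \sqrt{\frac d{12\ln(500d^3M)}}\right\}\right\rfloor.$$

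If $k\ge1$, then $m\ge d/(2k)$. Lemma 3 applies with $\varepsilon=1$ and gives ratio at least $k/(8e)$. If $k=0$, the claimed bound is at most a constant, and the stream $e_1,\dots,e_d$ forces ratio at least 1.

**Part 3.** We combine the axis-aligned ellipsoids of Goemans et al. (2009) with a selection rule like those of Woodruff and Yasuda (2022) and Makarychev et al. (2023).

Maintain a set $\mathcal B$, initially $\{e_1,\dots,e_d\}$. These initial constraints are satisfied by every $s\in(0,1]^d$. Let $\lambda>0$ maximize $\prod_i\lambda_i$ subject to $\sum_i\lambda_ib_i^2\le1$ for all $b\in\mathcal B$. The optimality conditions give weights $y_b\ge0$ with

$$\frac1{\lambda_i}=\sum_by_bb_i^2,\qquad\sum_by_b=d.$$

Add a new example $a$ to $\mathcal B$ if $\sum_i\lambda_ia_i^2>2$, and discard it otherwise. At the end, let $s$ be the best scaling for $\mathcal B$, so that $\mathrm{gm}(s)\ge\mathrm{OPT}$. Output $s/\sqrt{2d}$.

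For a discarded $a$, use the $\lambda$ and $y$ in force when it arrived. By Cauchy–Schwarz and nonnegativity,

$$(a\cdot s)^2\le2\sum_i\frac{s_i^2}{\lambda_i}=2\sum_by_b\sum_ib_i^2s_i^2\le2\sum_by_b(b\cdot s)^2\le2d.$$

So the output is feasible.

When $a$ is stored, the new maximizer $\lambda'$ satisfies $\sum_i\lambda_i'(1/\lambda_i+a_i^2/2)\le d+1/2$. By AM–GM,

$$\prod_i\frac{\lambda_i'}{\lambda_i}\cdot\prod_i\Bigl(1+\frac{\lambda_ia_i^2}2\Bigr)\le\sqrt e.$$

The second product exceeds 2, so $\prod_i\lambda_i$ is multiplied by at most $\sqrt e/2$.

This product starts at 1. It never falls below $K^{-2d}$, because $\|b\|_2\le\|b\|_1\le K$ for all $b\in\mathcal B$. The number of stored examples is therefore at most $2d\ln K/\ln(2/\sqrt e)\le11d\ln K$. $\blacksquare$

### 7.8 Proof of Theorem 5

**MHN is nested.** Write $z=\mu+\alpha$ and $\ell=\ln(1+\beta/\alpha)$. The density (2) has tail $F=\ell^{-1}\ln(1+\beta/z)$. Hence

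$$\frac1{h(\mu)}=\frac1\beta\int_0^\beta\frac{z(z+\beta)}{z+u}\,du=\frac1\beta\int_0^\beta\Bigl(z+\beta-u-\frac{u(\beta-u)}{z+u}\Bigr)du.$$

Inversion reverses the order of positive definite matrices. The second integral therefore shows that $1/h$ preserves the semidefinite order, and so $h$ reverses it. Since $X$ only increases, $\hat S$ only decreases, and earlier examples remain enclosed.

The first integral shows that $h\le1/z$. For $\gamma>0$ this gives

$$x^\top h(X+\gamma xx^\top)x\le x^\top(\alpha I+\gamma xx^\top)^{-1}x\le1/\gamma,$$

so every search terminates.

**Its ratio.** For $0\le u<\gamma$,

$$\frac d{du}\bigl[-\mathrm{tr}\ln F(X+uxx^\top)\bigr]=x^\top h(X+uxx^\top)x>1\ge x^\top S^*x.$$

Thus $-\mathrm{tr}\ln F(X)\ge\mathrm{tr}(S^*X)$ at all times.

Let $\mu_i$ be the eigenvalues of the final $X$, and let $s_i$ be the diagonal entries of $S^*$ in an orthonormal eigenbasis of $X$. Then $\mathrm{tr}(S^*X)=\sum_is_i\mu_i$, and Hadamard's inequality gives $\det S^*\le\prod_is_i$. As in Lemma 1,

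$$\frac{\det S^*}{\det\hat S}\le\prod_i\frac{s_ie^{-s_i\mu_i}}{f(\mu_i)}.$$

Using $ue^{-u}\le1/e$ and $u^2e^{-u}\le4/e^2$, each factor is bounded by

$$\frac{se^{-s\mu}}{f(\mu)}=\ell e^{\alpha s}\Bigl(sz+\frac{(sz)^2}{\beta s}\Bigr)e^{-sz}\le\frac\ell e\exp\Bigl(\alpha s+\frac2{\beta s}\Bigr).$$

The Löwner ellipsoid contains the unit ball, so $s_i\le1$. The matrix $I/\kappa^2$ is feasible, so first-order optimality gives $\mathrm{tr}\,(S^*)^{-1}\le\kappa^2d$. By Cauchy–Schwarz, $1/s_i$ is at most the corresponding diagonal entry of $(S^*)^{-1}$. Hence $\sum_i1/s_i\le\kappa^2d$.

The ratio is therefore at most $(\ell/e)\exp(\alpha+2\kappa^2/\beta)$, which is the stated bound.

**The lower bound.** We turn an algorithm for ellipsoids into a normalizer for $p=2$ and range $K=\kappa^2/4$.

Take a Hadamard matrix of order $n$, where $d\le n<2d$, and keep its first $d$ columns. Multiplying an example $x$ coordinatewise by each row gives $n$ *signed copies* of $x$. The average of their outer products is $\mathrm{diag}(x_1^2,\dots,x_d^2)$. So if a matrix encloses all the signed copies, its diagonal is feasible for $x$.

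First feed the algorithm a $1/2$-net of the unit sphere, and then the signed copies of each example, with all points multiplied by 2. The symmetric hull contains the unit ball and lies in the ball of radius $2\sqrt K=\kappa$. Output $\hat s_i=4\hat S_{ii}$, which is feasible whenever $\hat S$ encloses the points.

For any feasible $s\in[1/K,1]^d$, the matrix $\mathrm{diag}(s)/4$ encloses all the points. When the algorithm succeeds, Hadamard's inequality gives

$$\prod_i\hat s_i\ge4^d\det\hat S\ge4^d\rho^{-d}\det S^*\ge\rho^{-d}\prod_is_i.$$

The reduction preserves both memory and nestedness. Theorems 2 and 3 apply with $Z=1+\frac2e\ln(\kappa/2)$. $\blacksquare$

### 7.9 Proof of Corollary 3

Take $p=2$, range $K=\kappa$, and a stream of at most $51d^3M$ examples. Feed the rounding algorithm $e_1,\dots,e_d$, followed by the signed copies of each example. Call the resulting points $x_1,\dots,x_{T'}$, where $T'\le103d^4M$. Their symmetric hull has aspect ratio at most $\sqrt{dK}\le\kappa$.

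Let $\hat S$ describe a $D$-rounding. As in the previous proof, its diagonal is a feasible scaling. Comparing support functions in $E/D\subseteq P$ gives

$$w^\top\hat S^{-1}w\le D^2\max_t(w^\top x_t)^2\qquad\text{for all }w.$$

Let $S=\mathrm{diag}(s)$ for a feasible $s\in[1/K,1]^d$, and draw $w$ from the centered Gaussian with covariance $S$. Each $w^\top x_t$ has variance at most 1, so $\mathbb E\exp((w^\top x_t)^2/4)\le\sqrt2$. By Jensen's inequality,

$$\mathbb E\max_t(w^\top x_t)^2\le4\ln(2T').$$

Taking expectations in the support function inequality and applying AM–GM,

$$\Bigl(\frac{\det S}{\det\hat S}\Bigr)^{1/d}\le\frac{\mathrm{tr}(S\hat S^{-1})}d\le\frac{4D^2\ln(2T')}d.$$

By Hadamard's inequality, returning the diagonal of $\hat S$ is a one-pass normalizer with $M$ bits and ratio $4D^2\ln(2T')/d$ on these streams. Since $\ln\kappa\le\sqrt{d/\ln(dM)}$, part 2 of Theorem 4 shows that this ratio is $\Omega(\ln\kappa)$. Finally, $\ln(2T')=O(\ln(dM))$, which gives the bound on $D$. $\blacksquare$
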